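# The Order of Selection in Orthogonal Matching Pursuit under $\delta_{K+1}<1/\sqrt{K+1}$: Exact Conditions for Sparse Signals and an Extension to Non-Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a sensing matrix have restricted isometry constant $\delta_{K+1}\le\delta<1/\sqrt{K+1}$, and let the noise have $l_2$ norm at most $\varepsilon$. Liu, Fang and Liu proved that orthogonal matching pursuit (OMP) recovers the support of a $K$-sparse signal whose nonzero entries all exceed a certain threshold. We strengthen this to a theorem on the order of selection. For $K$-sparse signals, we determine exactly how large a group of entries must be for OMP to select it before every other entry of magnitude at most $b$, in the worst case over the matrix, the noise and the remaining entries. For $b=0$ and $\varepsilon>0$, our threshold is smaller than theirs, although the remaining entries are unrestricted. For $K\ge2$ we also remove the sparsity assumption. The entries outside the $K$ largest then enter only through their maximum and their $l_1$ norm divided by $K+1$. This condition is asymptotically sharp as $K\to\infty$ with $\sqrt{K+1}\,\delta$ fixed in $(0,1)$.**

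***Index Terms*—Compressed sensing, orthogonal matching pursuit, restricted isometry property, support recovery, order of selection, non-sparse signals**

## I. Introduction

### A. Overview

Consider measurements
$$y=Ax+v,\qquad \|v\|_2\le\varepsilon, \tag{1}$$
of a signal $x\in\mathbb C^N$, where $A=[\alpha_1,\dots,\alpha_N]\in\mathbb C^{n\times N}$ is known. The signal is $K$-sparse if it has at most $K$ nonzero entries. Orthogonal matching pursuit (OMP) [2] builds an ordered list of indices as in Table I. Ties are broken arbitrarily. When no stopping rule is specified, it runs for $K$ iterations.

**TABLE I. Orthogonal Matching Pursuit**

| Step | Operation |
|---|---|
| Start | $k=0$, $\Lambda_0=\varnothing$, $x^0=0$, $r^0=y$ |
| 1 | Stop if the stopping rule holds; otherwise increase $k$ by one |
| 2 | Choose $\lambda_k\notin\Lambda_{k-1}$ maximizing $\lvert\alpha_i^*r^{k-1}\rvert$ and put $\Lambda_k=\Lambda_{k-1}\cup\{\lambda_k\}$ |
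| 3 | Let $x^k$ minimize $\lVert y-Az\rVert_2$ over $z$ supported on $\Lambda_k$ |
| 4 | Put $r^k=y-Ax^k$ and return to step 1 |

The restricted isometry constant (RIC) $\delta_m$ is the least number such that
$$(1-\delta_m)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_m)\|z\|_2^2$$
for all $m$-sparse $z$. Throughout the paper, $N\ge K+1$ and
$$\delta_{K+1}\le\delta,\qquad \kappa:=\sqrt{K+1}\,\delta<1. \tag{2}$$

### B. Existing Results

Mo [3] showed that (2) guarantees recovery of every $K$-sparse signal in $K$ iterations without noise, and that recovery can fail when $\kappa=1$. With noise, Wen *et al.* [4] proved exact support recovery when all nonzero entries exceed $2\varepsilon/(1-\kappa)$ in magnitude. Liu, Fang and Liu [1, Theorem 1] weakened this requirement to
$$\min_{i\in\operatorname{supp}(x)}|x_i|>\Big(\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\kappa}\Big)\varepsilon . \tag{3}$$
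Both results use the stopping rule $\|r^k\|_2\le\varepsilon$. Neither applies if a single nonzero entry is small, and neither describes the order in which indices are found.

These questions have been studied under other hypotheses. Cai and Wang [6] showed under mutual incoherence that significant entries are selected before incorrect ones, even if other entries are small. They also gave stopping rules that exclude incorrect indices. Related statements appear in [7] under an irrepresentability condition and in [8] under a coherence-type condition.

Under the restricted isometry property, Davenport and Wakin [9] and Ding, Chen and Gu [10] obtained selection in order of magnitude for strongly decaying signals. There, every pair of consecutive magnitudes must be separated. Non-sparse signals are handled in [10], [11] by counting the tail $t$ as noise, whose size is bounded in terms of $\|t\|_2+\|t\|_1/\sqrt K$, as in [12].

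### C. Paper Contribution

Under (1) and (2), we extend [1, Theorem 1] in three ways.

1. For $K$-sparse signals, we find the exact worst-case threshold above which a group of entries is selected before all other entries of magnitude at most $b$ (Theorems 1 and 2). No decay of the signal is assumed.
2. With $b=0$, condition (3) becomes a guarantee for each entry separately, with a strictly smaller constant when $\delta>0$ (Corollary 1).
3. For $K\ge2$ and arbitrary signals, we prove an ordering condition in which the tail costs $\|t\|_\infty+\|t\|_1/(K+1)$. Its constants are asymptotically optimal for fixed $\kappa\in(0,1)$ (Theorems 3 and 4).

Testing the residual against a combination of correct columns and one competing column is an idea from [3], [4], and passing to least-squares coefficients is an idea from [1]. We apply the test to the inverse Gram matrix and let the weight of the competitor depend on the residual. This removes the unknown intermediate entries from the estimate. The angle estimate in Lemma 1 is related to the near-orthogonality bound of [5].

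Section II states the results, Section III proves them, and Section IV concludes. The lemmas are proved in the Appendix.

*Notation:* $A_U$ and $x_U$ are restrictions to an index set $U$, and $U^c$ is its complement. A vector indexed by $U$ is identified with its extension by zero. The coordinate vectors are $e_i$, the indicator vector of $J$ is $\mathbf 1_J$, and $\|\cdot\|$ is the spectral norm of a matrix.

## II. Main Results

For an integer $m\ge1$ and $0\le d<1$, put
$$\phi_m(d)=\frac{d+\sqrt{1+(1-d^2)/m}}{1-d^2}.$$
This function increases with $d$ and decreases with $m$. It is the positive root of
$$\phi^2=1/m+(1+d\phi)^2. \tag{4}$$
For $q\le K+1$, $b\ge0$ and $-1\le g\le1$, define
$$d_q(g)=\delta\sqrt{\frac{q(1-g^2)}{1+2\delta g+\delta^2}},\qquad s(g)=\frac{1+\delta g}{1-\delta^2},$$
$$\Phi_{m,q}(b,\varepsilon)=\max_{-1\le g\le1}\Big\{b+\phi_m(d_q(g))\big(d_q(g)\,b+\sqrt{s(g)}\,\varepsilon\big)\Big\}. \tag{5}$$
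We have $d_q(g)\le\sqrt q\,\delta$ and $s(g)\le1/(1-\delta)$. At $g=-\delta$ we have $d_q=\sqrt q\,\delta$ and $s=1$. Hence, with $d=\sqrt q\,\delta$,
$$b+\phi_m(d)(db+\varepsilon)\le\Phi_{m,q}(b,\varepsilon)\le b+\phi_m(d)\Big(db+\frac{\varepsilon}{\sqrt{1-\delta}}\Big). \tag{6}$$
Write $\tau=\Phi_{1,K+1}(0,1)$. Taking $g=1$ shows that $\tau\ge\sqrt{2/(1-\delta)}$. Finally, for $1\le L\le K$, let
$$\Theta_L(b,\varepsilon)=\max_{1\le m\le L}\ \max\big\{\Phi_{m,K-L+m+1}(0,\varepsilon),\ \Phi_{m,K-L+m}(b,\varepsilon)\big\}, \tag{7}$$
where the second term is omitted if $L=K$.

**Theorem 1:** Assume (1) and (2). Let $x$ be $K$-sparse, let $b\ge0$, and let $\Gamma$ be a set of $L$ indices, $1\le L\le K$, such that
$$\min_{i\in\Gamma}|x_i|>\Theta_L(b,\varepsilon). \tag{8}$$
Then OMP selects all of $\Gamma$ within $K$ iterations, and does so before it selects any $l\notin\Gamma$ with $|x_l|\le b$.

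*Proof:* See Section III-A.

**Theorem 2:** Let $1\le L\le K$, $0\le\delta<1/\sqrt{K+1}$, $b,\varepsilon\ge0$ and $0\le\theta<\Theta_L(b,\varepsilon)$. There exist a real square matrix $A$ of order $K+1$ with $\delta_{K+1}=\delta$, a $K$-sparse $x$, a noise vector with $\|v\|_2\le\varepsilon$, and a set $\Gamma$ of $L$ indices with $\min_{i\in\Gamma}|x_i|>\theta$, for which the conclusion of Theorem 1 fails under every tie-breaking rule.

*Proof:* See Section III-B.

*Remark 1:* Take $L=1$, $K\ge2$ and $\varepsilon=0$. Then the two bounds in (6) coincide. OMP selects $i$ before every index of magnitude at most $b$ whenever
$$|x_i|>\frac{1+\delta\sqrt{K(2-K\delta^2)}}{1-K\delta^2}\,b ,$$
and no smaller ratio works for all matrices satisfying (2).

**Corollary 1:** Assume (1) and (2), let $x$ be $K$-sparse, and use the stopping rule $\|r^k\|_2\le\varepsilon$. Suppose that $|\Gamma|=L\in\{1,\dots,K\}$ and
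$$\min_{i\in\Gamma}|x_i|>\max\Big\{\Theta_L(0,\varepsilon),\ \frac{2\varepsilon}{\sqrt{1-\delta}}\Big\}. \tag{9}$$
Then OMP selects all of $\Gamma$ before it stops and before it selects an index outside $\operatorname{supp}(x)$. If $\Gamma=\operatorname{supp}(x)$, it stops after $L$ iterations with $\Lambda_L=\operatorname{supp}(x)$.

For every $L$, the right side of (9) is at most that of (3). It is strictly smaller if $\delta,\varepsilon>0$.

*Proof:* See Section III-A.

*Remark 2:* Corollary 1 contains [1, Theorem 1]. With $L=1$, it guarantees every entry above the threshold in (3), however small the other entries are. For $\kappa=1/2$ and $K\to\infty$, the threshold for a single entry tends to $\phi_1(1/2)\varepsilon\approx2.43\varepsilon$. The thresholds of [1] and [4], which all nonzero entries must satisfy, tend to $3\varepsilon$ and $4\varepsilon$.

The second term in (9) is needed. If $A=\sqrt{1-\delta}\,I$, $x=2\varepsilon e_1/\sqrt{1-\delta}$ and $v=-\varepsilon e_1$, then OMP stops immediately.

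When some entries are small, the residual rule may let OMP continue and select incorrect indices. A rule of the type used in [6], [8] prevents this.

**Proposition 1:** Assume (1) and (2), and let $x$ be $K$-sparse. With the stopping rule
$$\|A^*r^k\|_\infty\le\eta_0:=\frac{(1-\delta^2)\,\varepsilon}{(1-\kappa)\sqrt{1-\delta}},$$
OMP selects only indices in $\operatorname{supp}(x)$. It selects every $i$ with $|x_i|>2\varepsilon/\big((1-\kappa)\sqrt{1-\delta}\big)$.

*Proof:* See Section III-C.

We now drop sparsity. For $K\ge2$ and any $x\in\mathbb C^N$, let $S$ index $K$ entries of largest magnitude, and put
$$\chi=\frac{1+\delta}{1-\delta}\sqrt{\frac{K+1}{K-1}},\qquad 
Y(b)=b+\tau\varepsilon+\chi\kappa\,\phi_1(\kappa)\Big(b+\frac{\|x_{S^c}\|_1}{K+1}\Big). \tag{10}$$
Under (2), $\chi<7$, and $\chi\to1$ as $K\to\infty$.

**Theorem 3:** Assume (1) and (2) with $K\ge2$. Let $x\in\mathbb C^N$ be arbitrary and let $b\ge\|x_{S^c}\|_\infty$. If $|x_i|>Y(b)$, then OMP selects $i$ within $K$ iterations, and before any $l$ with $|x_l|\le b$.

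*Proof:* See Section III-D.

*Remark 3:* Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted magnitudes. If $j\le K$ and $x_{(j)}>Y(x_{(j+1)})$, then the first $j$ iterations return exactly the $j$ largest entries. For a $K$-sparse signal, $Y(0)=\tau\varepsilon=\Theta_1(0,\varepsilon)$, so Theorem 3 retains the exact threshold of Theorem 1 in that case.

To compare with counting the tail as noise, suppose that $\varepsilon=0$ and that the tail has $K$ entries of magnitude $b$. Inserting the norm of its image under $A$ into (3) demands entries of order $\sqrt K\,b/(1-\kappa)$. Theorem 3 demands only order $b/(1-\kappa)$.

**Theorem 4:** Fix $\kappa\in(0,1)$, $b>0$ and $\varepsilon,\sigma\ge0$, and let
$$b<M<M^*:=b+\phi_1(\kappa)\big(\varepsilon+\kappa b+\kappa\sigma\big).$$
For all sufficiently large $K$, there is a real instance of (1) with $\delta_{K+1}\le\kappa/\sqrt{K+1}$, $|x_1|=M$, $\|x_{S^c}\|_\infty=b$ and $\|x_{S^c}\|_1=b+K\sigma$, in which the first index selected by OMP lies outside $S$.

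*Proof:* See Section III-E.

For these instances, (6) gives $Y(b)\to M^*$. Thus the coefficients of the noise, the competing magnitude and the tail in (10) are asymptotically optimal simultaneously.

Theorem 3 also gives an entrywise error bound that needs no gap condition.

**Proposition 2:** Assume (1) and (2) with $K\ge2$. For every $x\in\mathbb C^N$,
$$\|x-x^K\|_\infty\le(1+\chi\kappa)\,Y(\|x_{S^c}\|_\infty).$$

*Proof:* See Section III-F.

## III. Proof

Put $E=A^*A-I$. For $|U|\le K+1$, put $H_U=(A_U^*A_U)^{-1}$. We use four elementary properties.

**(p1)** We can write $H_U=(I+\delta R)/(1-\delta^2)$ with $R$ Hermitian and $\|R\|\le1$. Indeed, the eigenvalues of $(1-\delta^2)H_U$ lie in $[1-\delta,1+\delta]$. For $\delta=0$, take $R=0$.

**(p2)** The submatrix $E_{Q,U}$ has norm at most $\delta$ if $|Q\cup U|\le K+1$. It has norm at most $2\delta$ if $|Q|\le K-1$ and $|U|\le K+1$. For the second claim, split both sets in halves. Since $\lceil(K-1)/2\rceil+\lceil(K+1)/2\rceil\le K+1$, each of the four blocks has norm at most $\delta$.

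**(p3)** Multiplying a column by a unimodular number, and the corresponding entry of $x$ by its conjugate, changes neither $y$, the RIC, nor the selections of OMP.

**(p4)** Let $\Lambda_k\subset U$ with $|U|\le K+1$, and put $c=A_U^*r^k$ and $t=x_{U^c}$. The vector $c$ vanishes on $\Lambda_k$. For $p$ supported on $U$, put $f=H_Up$ and $w=Ef$. The vector $A^*Af=f+w$ equals $p$ on $U$ and $w$ off $U$. Since $r^k=A(x-x^k)+v$, it follows that
$$p^*(x-x^k)=f^*c-w^*t-(Af)^*v. \tag{11}$$
Moreover,
$$f^*c=p^*c-w^*c,\qquad |(Af)^*v|\le\varepsilon\sqrt{p^*H_Up}\le\frac{\varepsilon\|p\|_2}{\sqrt{1-\delta}}. \tag{12}$$

The following lemmas, which assume (2), are proved in the Appendix.

**Lemma 1:** Let $|U|\le K+1$ and let $c\in\mathbb C^U$ have at most $q\le K+1$ nonzero entries. Suppose that $c_l=\|c\|_\infty$ for some $l\in U$, and let $J\subset U\setminus\{l\}$ have $m\ge1$ elements. There exist $g\in[-1,1]$ and $d\in[0,d_q(g)]$ such that
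$$p=\mathbf 1_J/m-\mu e_l,\qquad \mu=1+d\phi_m(d),$$
satisfies
$$\operatorname{Re}p^*H_Uc\le0,\qquad \|p\|_2=\phi_m(d),\qquad p^*H_Up=s(g)\,\phi_m(d)^2 .$$

**Lemma 2:** Let $K\ge2$ and $|U|\le K+1$. Let $p$ be supported on at most two indices of $U$, and put $w=EH_Up$. If $\beta,\sigma\ge0$ and $a\in\mathbb C^N$ satisfies $\|a\|_\infty\le\beta$ and $\|a\|_1\le(K+1)\beta+\sigma$, then
$$|w^*a|\le\chi\kappa\,\|p\|_2\Big(\beta+\frac{\sigma}{K+1}\Big).$$

**Lemma 3:** $\displaystyle\tau<\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\kappa}$.

### A. Proofs of Theorem 1 and Corollary 1

Call an iteration *bad* if it selects some $l\notin\Gamma$ with $|x_l|\le b$ while part of $\Gamma$ is unselected. Suppose that iteration $k+1$ is the first bad one. Each earlier selection lies in $\Gamma$ or has magnitude greater than $b$, so $\Lambda_k\subset\operatorname{supp}(x)$. Put
$$J=\Gamma\setminus\Lambda_k,\qquad m=|J|,\qquad U=\operatorname{supp}(x)\cup\{l\}.$$
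The vector $c=A_U^*r^k$ has at most $q$ nonzero entries, where $q=K-L+m+1$ if $x_l=0$, and $q=K-L+m$ otherwise. The latter case requires $L<K$.

By (p3) and the selection rule, we may assume that $x_i>0$ on $J$ and $c_l=\|c\|_\infty$. Take $p$ from Lemma 1. In (11) we have $t=0$, $p^*x^k=0$ and $\operatorname{Re}f^*c\le0$. Taking real parts and using (12) gives
$$\frac1m\sum_{i\in J}x_i\le\big(1+d\phi_m(d)\big)|x_l|+\phi_m(d)\sqrt{s(g)}\,\varepsilon\le\Phi_{m,q}(|x_l|,\varepsilon)\le\Theta_L(b,\varepsilon).$$
This contradicts (8), so no iteration is bad. Until $\Gamma$ is exhausted, OMP therefore selects only within $\operatorname{supp}(x)$, which has at most $K$ elements. Theorem 1 follows.

For Corollary 1, apply Theorem 1 with $b=0$. While some $i\in\Gamma$ is unselected, $x-x^k$ is $K$-sparse and has $i$-th entry $x_i$. Hence
$$\|r^k\|_2\ge\sqrt{1-\delta}\,|x_i|-\varepsilon>\varepsilon,$$
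and OMP does not stop. Once $\Lambda_k=\operatorname{supp}(x)$, we have $\|r^k\|_2\le\|v\|_2\le\varepsilon$.

Monotonicity in $m$ and $q$ gives $\Theta_L(0,\varepsilon)\le\tau\varepsilon$, so Lemma 3 compares the first term of (9) with (3). For the second term, use $\sqrt{1-\delta^2}\ge1-\kappa$, which is strict for $\delta>0$. ∎

### B. Proof of Theorem 2

Choose a term $\Phi_{m,q}(\beta,\varepsilon)$ attaining (7), where $(q,\beta)$ is $(K-L+m+1,0)$ or $(K-L+m,b)$. Let $g$ attain its maximum in (5). Write $d=d_q(g)$, $\phi=\phi_m(d)$ and $\mu=1+d\phi$. Note that $q\ge m+1$.

*A block with tied correlations.* In $\mathbb R^q$, let $J=\{1,\dots,m\}$, $l=q$, $p=\mathbf 1_J/m-\mu e_l$ and $\hat p=p/\phi$. By (4), $\hat p$ is a unit vector. The all-ones vector satisfies $\hat p^T\mathbf 1=-d$, so
$$\mathbf 1=-d\,\hat p+\sqrt{q-d^2}\,p'$$
for a unit vector $p'\perp\hat p$. Define
$$R=g(\hat p\hat p^T-p'p'^T)+\sqrt{1-g^2}\,(\hat pp'^T+p'\hat p^T),\qquad H=\frac{I+\delta R}{1-\delta^2},\qquad B=H^{-1/2}.$$
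The eigenvalues of $B^TB$ are $1-\delta$, $1+\delta$ and, if $q>2$, also $1-\delta^2$. We have $p^THp=s(g)\phi^2$. The definition of $d$ gives
$$(1-\delta^2)\,\hat p^TH\mathbf 1=-(1+\delta g)d+\delta\sqrt{1-g^2}\sqrt{q-d^2}=0 .$$
Put
$$u=-\frac{\varepsilon Hp}{\sqrt{p^THp}},\qquad v=Bu,\qquad x=\eta H\mathbf 1-u .$$
Then $\|v\|_2=\varepsilon$. Since $(1-\delta^2)(H\mathbf 1)_l\ge1-\sqrt q\,\delta>0$, we can choose $\eta\in\mathbb R$ so that $x_l=\beta$.

The construction is invariant under permutations of $J$, so $x$ is constant on $J$. From $p^Tx=\varepsilon\phi\sqrt{s(g)}$, its value there is
$$\mu\beta+\varepsilon\phi\sqrt{s(g)}=\Theta_L(b,\varepsilon).$$
Finally, $B^T(Bx+v)=\eta\mathbf 1$, so all correlations are tied.

*Breaking the tie.* Multiply $x$ and $v$ by a factor slightly below one. Then add $\zeta BHe_l$ to the measurements, with $\zeta\ne0$ small and $\zeta\eta\ge0$. This changes only the $l$-th correlation and makes its magnitude strictly the largest.

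If $\varepsilon>0$, absorb the added vector in $v$. If $\varepsilon=0$, then $\beta>0$, and we absorb it by adding $\zeta He_l$ to $x$. For a factor close enough to one and small enough $\zeta$, we retain $\|v\|_2\le\varepsilon$, $|x_l|\le\beta$ and $\min_{i\in J}|x_i|>\theta$.

*Completing the instance.* Let $A$ be the direct sum of $B$ and an identity matrix of order $K+1-q$. Give $L-m$ of the new coordinates a value greater than $\theta$. Give the remaining one, if any, the value zero. Let $\Gamma$ consist of $J$ and those $L-m$ coordinates.

Then $x$ is $K$-sparse and $\delta_{K+1}=\delta$. Selections outside the block $B$ do not change its correlations, so $l$ is selected before every element of $J$. ∎

### C. Proof of Proposition 1

Suppose that $\Lambda_k\subset\operatorname{supp}(x)$, and put $\eta=\|A^*r^k\|_\infty$. For $j\notin\Lambda_k$, apply (p4) with $U=\operatorname{supp}(x)\cup\{j\}$ and $p=e_j$. Since $\delta\|c\|_2\le\kappa\eta$, (p1) gives
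$$\Big|x_j-\frac{c_j}{1-\delta^2}\Big|\le\frac{\kappa\eta}{1-\delta^2}+\frac{\varepsilon}{\sqrt{1-\delta}}. \tag{13}$$
If $x_j=0$ and $|c_j|=\eta$, then (13) yields $\eta\le\eta_0$. Thus OMP stops before selecting such an index, and the first claim follows by induction.

At termination $\eta\le\eta_0$, so (13) bounds each unselected entry by
$$\frac{(1+\kappa)\eta_0}{1-\delta^2}+\frac{\varepsilon}{\sqrt{1-\delta}}=\frac{2\varepsilon}{(1-\kappa)\sqrt{1-\delta}}.$$
This proves the second claim. ∎

### D. Proof of Theorem 3

Since $|x_i|>b$, we have $i\in S$. Suppose that iteration $k+1$ is the first to select an index $l$ with $|x_l|\le b$, and that $i\notin\Lambda_k$. All earlier selections have magnitude greater than $b$, so $\Lambda_k\subset S$.

Use (p4) with $U=S\cup\{l\}$. By (p3), assume that $x_i>0$ and $c_l=\eta:=\|c\|_\infty$. Write
$$\Delta=\chi\kappa\Big(b+\frac{\|x_{S^c}\|_1}{K+1}\Big).$$
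For any $c'$ supported on $U$ with $\|c'\|_\infty\le b$, the supports of $c'$ and $t$ are disjoint. Lemma 2 therefore gives
$$|w^*(c'+t)|\le\Delta\|p\|_2 \tag{14}$$
whenever $p$ is supported on $\{i,l\}$.

If $\eta\le b$, take $p=e_i$ and $c'=c$. Then (11), (12) and (14) give
$$x_i\le b+\Delta+\varepsilon/\sqrt{1-\delta}\le Y(b).$$

If $\eta>b$, take $p=e_i-\mu e_l$ from Lemma 1, with $J=\{i\}$ and $q=K+1$. Then $\|p\|_2\le\phi_1(\kappa)$ and $p^*H_Up\le\tau^2$. Put $c'=(b/\eta)c$. Because $\operatorname{Re}f^*c\le0$ and $b/\eta<1$,
$$\operatorname{Re}f^*c\le\operatorname{Re}f^*c'=\operatorname{Re}p^*c'-\operatorname{Re}w^*c'\le(1-\mu)b-\operatorname{Re}w^*c'.$$
Substituting in (11), we obtain
$$x_i-\mu\operatorname{Re}x_l\le(1-\mu)b+|w^*(c'+t)|+\tau\varepsilon .$$
Now $|x_l|\le b$ and (14) give $x_i\le b+\phi_1(\kappa)\Delta+\tau\varepsilon=Y(b)$.

Both cases contradict the hypothesis. Until $i$ is selected, OMP therefore selects only indices of magnitude greater than $b$. These lie in $S$, so $i$ is selected within $K$ iterations. ∎

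### E. Proof of Theorem 4

Put $\delta=\kappa/\sqrt{K+1}$, $\phi=\phi_1(\kappa)$ and $\mu=1+\kappa\phi$. By (4),
$$\phi^2=1+\mu^2,\qquad \phi(\phi-\kappa\mu)=1+\mu. \tag{15}$$
Fix an integer $\nu\ge1$ with $\sigma/\nu\le b$. Let $D=\{2,\dots,K\}$ and $l=K+1$, and let $Z$ consist of $\nu K$ further indices. Define
$$\hat p=\frac{e_1-\mu e_l}{\phi},\qquad \xi=\frac{\mathbf 1_{D\cup Z}}{\sqrt{K+1}},\qquad G=I-\delta(\hat p\xi^T+\xi\hat p^T).$$
The vectors $\hat p$ and $\xi$ have disjoint supports, and $\|\xi\|_2^2\le\nu+1$. Hence $G$ is positive definite for large $K$, and we set $A=G^{1/2}$. For $|U|\le K+1$,
$$\|E_{U,U}\|=\delta\|\hat p_U\|_2\|\xi_U\|_2\le\delta,$$
so (2) holds.

For a number $h>b$ chosen below, put
$$x=Me_1+h\mathbf 1_D+be_l+(\sigma/\nu)\mathbf 1_Z,\qquad v=-\varepsilon A\hat p .$$
Then $S=\{1,\dots,K\}$, the tail has the stated norms, and $\|v\|_2=\varepsilon$.

Write $\Xi(h)=\varepsilon+\kappa(h+\sigma)$. As $K\to\infty$, the correlations $A^Ty=G(x-\varepsilon\hat p)$ have the following limits, uniformly on $D$ and $Z$:
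$$M-\frac{\Xi(h)}\phi\ \text{ at }1,\qquad b+\frac{\mu\,\Xi(h)}\phi\ \text{ at }l,\qquad h\ \text{ on }D,\qquad \frac\sigma\nu\ \text{ on }Z .$$
Since $\kappa\mu/\phi<1$, the equation $h=b+\mu\Xi(h)/\phi$ has a unique solution $h_0>b$. By (15),
$$b+(1+\mu)\,\Xi(h_0)/\phi=M^* .$$
Choose $h\in(b,h_0)$ so close to $h_0$ that $M<b+(1+\mu)\Xi(h)/\phi$.

The limit at $l$ then strictly exceeds the limit at $1$, and also its negative because $\mu\ge1$. It exceeds $h$ because $h<h_0$, and it exceeds $\sigma/\nu$ because $\sigma/\nu\le b$. Thus OMP selects $l$ first for all large $K$. ∎

### F. Proof of Proposition 2

Write $Y=Y(\|x_{S^c}\|_\infty)$. Theorem 3 gives $|x_j|\le Y$ for all $j\notin\Lambda_K$.

For $i\in\Lambda_K$, apply (p4) with $U=\Lambda_K$ and $p=e_i$. Here $c=0$, $\|t\|_\infty\le Y$ and $\|t\|_1\le KY+\|x_{S^c}\|_1$. Lemma 2 gives
$$|x_i-x_i^K|\le\chi\kappa Y+\chi\kappa\frac{\|x_{S^c}\|_1}{K+1}+\frac\varepsilon{\sqrt{1-\delta}}\le(1+\chi\kappa)Y ,$$
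as required. ∎

## IV. Conclusion

With $l_2$ bounded noise, the condition $\delta_{K+1}<1/\sqrt{K+1}$ controls the order in which OMP selects entries, whether or not the whole support is recoverable. For $K$-sparse signals, the threshold (7) is exact in the worst case and yields the support recovery theorem of [1] as a special case. For arbitrary signals and $K\ge2$, the threshold (10) is asymptotically sharp at fixed $\kappa\in(0,1)$.

We have not determined the exact threshold for non-sparse signals at finite $K$. We do not claim that the constants in Propositions 1 and 2 are optimal. The matrices in Theorem 2 need not have unit-norm columns, so a smaller threshold may hold under that additional assumption.

## Appendix

### A. Proof of Lemma 1

Put $\eta=c_l$. For $\mu\ge1$, let $p(\mu)=\mathbf 1_J/m-\mu e_l$. If $\operatorname{Re}p(1)^*H_Uc\le0$, choose $\mu=1$. Otherwise $\eta>0$, and (p1) gives
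$$(1-\delta^2)\operatorname{Re}(H_Uc)_l\ge\eta-\delta\|c\|_2\ge(1-\kappa)\eta>0 .$$
In this case, choose the $\mu>1$ for which $\operatorname{Re}p(\mu)^*H_Uc=0$.

Write $p=p(\mu)$ and set
$$\hat p=p/\|p\|_2,\qquad g=\hat p^*R\hat p,\qquad d=(\mu-1)/\|p\|_2\in[0,1).$$
Then $\|p\|_2^2=1/m+(1+d\|p\|_2)^2$, so (4) gives $\|p\|_2=\phi_m(d)$ and $\mu=1+d\phi_m(d)$. Also $p^*H_Up=s(g)\|p\|_2^2$ by (p1).

It remains to prove $d\le d_q(g)$, which is immediate if $\mu=1$. For $\mu>1$, put $z=(I+\delta R)\hat p$. Then
$$\operatorname{Re}z^*c=0,\qquad \hat p^*z=1+\delta g,\qquad \|z\|_2^2\le1+2\delta g+\delta^2 .$$
All entries of $c$ have magnitude at most $\eta=c_l$, so $-\operatorname{Re}\hat p^*c\ge d\eta$. Consequently
$$d\eta\le\|c\|_2\min_{\rho\in\mathbb R}\|\hat p-\rho z\|_2\le\sqrt q\,\eta\sqrt{1-\frac{(1+\delta g)^2}{1+2\delta g+\delta^2}}=d_q(g)\,\eta .$$
Dividing by $\eta$ completes the proof. ∎

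### B. Proof of Lemma 2

Put $f=H_Up$, so that $\|f-p\|_2\le\delta\|p\|_2/(1-\delta)$. Let $Q$ index the $K-1$ largest entries of $w$ in magnitude. Writing $w=Ep+E(f-p)$ and using both parts of (p2), we get
$$\|w_Q\|_2\le\Big(\delta+\frac{2\delta^2}{1-\delta}\Big)\|p\|_2=\frac{\delta(1+\delta)}{1-\delta}\|p\|_2=:\gamma .$$
Let $\omega=\min_{j\in Q}|w_j|$. Then $\omega\le\gamma/\sqrt{K-1}$ and $\|w_Q\|_1\le\sqrt{K-1}\,\gamma$. Since $|w_j|\le\omega$ off $Q$,
$$\begin{aligned}|w^*a|&\le\beta\sum_{j\in Q}(|w_j|-\omega)+\omega\|a\|_1\\&\le\beta\|w_Q\|_1+\omega(2\beta+\sigma)\\&\le\frac{\gamma}{\sqrt{K-1}}\big((K+1)\beta+\sigma\big).\end{aligned}$$
The lemma follows from $\gamma(K+1)/\sqrt{K-1}=\chi\kappa\|p\|_2$. ∎

### C. Proof of Lemma 3

Fix $g\in[-1,1]$, and write $s=s(g)$, $a=g+\delta$ and $d=d_{K+1}(g)=\kappa\varrho$, where
$$\varrho^2=\frac{1-g^2}{1+2\delta g+\delta^2}.$$
Since $\sqrt{2-d^2}<2-d^2$, we have $\phi_1(d)<1+1/(1-d)$. As $s\le1/(1-\delta)$, it suffices to prove
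$$\frac{\sqrt s}{1-d}\le\frac{\sqrt{1+\delta}}{1-\kappa}. \tag{16}$$
We have
$$1-\varrho^2=\frac{a^2}{1+2\delta g+\delta^2}\ge\frac{a^2}{(1+\delta)^2}.$$
Also $a^2-a+1\ge3/4>\delta^2$. Using $\kappa\ge\delta$ and $2(1-\varrho)\ge1-\varrho^2$, we obtain
$$\begin{aligned}\Big(\frac{1-d}{1-\kappa}\Big)^2&\ge1+\frac{2\kappa(1-\varrho)}{1-\kappa}\ge1+\frac{\delta a^2}{(1-\delta)(1+\delta)^2}\\&\ge1+\frac{\delta(a-1+\delta^2)}{(1-\delta)(1+\delta)^2}=\frac{s}{1+\delta}.\end{aligned}$$
This is (16). The maximum defining $\tau$ is attained, so the inequality in the lemma is strict. ∎

## References

[1] C. Liu, Y. Fang, and J. Liu, "Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 2017, doi: 10.1109/TSP.2017.2711543.

[2] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conf. Signals, Systems, and Computers*, 1993, pp. 40–44.

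[3] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[4] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, no. 6, pp. 1370–1382, 2017.

[5] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5702–5715, 2014.

[6] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.

[7] T. Zhang, "On the consistency of feature selection using greedy least squares regression," *J. Mach. Learn. Res.*, vol. 10, pp. 555–568, 2009.

[8] M. Makurin, Yu. Malykhin, K. Ryutin, and V. Temlyakov, "Some theoretical and practical results on noisy signals recovery," arXiv:2609.11765, 2026.

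[9] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[10] J. Ding, L. Chen, and Y. Gu, "Perturbation analysis of orthogonal matching pursuit," arXiv:1106.3373, 2011.

[11] R. Maleh, "Improved RIP analysis of orthogonal matching pursuit," arXiv:1102.4311, 2011.

[12] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.
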